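# Limits of Incremental Data Allocation under Higher-Order Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabharwal, Samulowitz, and Tesauro select a near-optimal learner by training candidates on subsets of $N$ examples and extrapolating their accuracy curves. For non-decreasing concave curves, their idealized algorithm DAUB\* spends $O(m)$ examples on a learner that is $\Delta$ worse than the best, if its slope falls to $\Delta/N$ by size $m$. Common models of learning curves are much more regular: their differences of all orders alternate in sign. We ask how much this regularity can save when learners are observed only through their expected validation accuracy. In the worst case it saves no data, beyond a constant factor. For $\Delta\le1/16$, even a randomized algorithm with exact accuracies needs $\Omega(m)$ examples per suboptimal learner.

The regularity can save computation, and we determine how much. Suppose that $k$ differences alternate, accuracies are reported to $\beta$ bits, sizes may be tried in any order, and training has a known cost $c(n)$ with $c(n)/n$ non-decreasing. Let $L=\ln(e^2N/(\Delta m))$. For $\Delta\le1/16$ and $\beta\ge3L$, the optimal worst-case regret per suboptimal learner is
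$$\min\{c(m),\ B\,c(mL/B)\},\qquad B=\min\{k,\ \beta,\ \sqrt{mL}\},$$
up to absolute constant factors inside and outside $c$. For cost $n^p$, fixed $\Delta$, and exact accuracies, alternation of all orders lowers the worst case from $N^p$ to $N^{(p+1)/2}$, and no further.

## 1 Introduction

Our aim is to find out how cheaply a poor learner can be ruled out. Imagine a practitioner with $M$ candidate learners and $N$ training examples, for whom training every candidate on everything is too expensive. Sabharwal, Samulowitz, and Tesauro [1] formalized this as the Cost-Sensitive Training Data Allocation Problem. Their algorithm DAUB extends each observed accuracy curve along a straight line and gives more data to the learner with the highest projection. They bound the cost that its idealized version, DAUB\*, wastes on suboptimal learners. They also argue that the bound is tight unless more is assumed about the curves.

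Practitioners routinely assume more. Power laws, exponentials, and their mixtures have differences of every order that alternate in sign. Such curves are very rigid: for fixed $\Delta$, their first $O(\sqrt N)$ values determine the value at $N$ to within $\Delta$ (Proposition 1). A straight line uses almost none of this information. One might therefore expect a better extrapolation rule to beat DAUB\* by a polynomial factor.

We show that this depends on what is being counted. Our contributions are threefold.

First, we prove a lower bound for every order of regularity, precision, and cost function in the model of Section 2. It applies to adaptive randomized algorithms that may err with probability $1/3$, and it adds up over the suboptimal learners. In particular, for $\Delta\le1/16$, the worst-case amount of data that DAUB\* misallocates is optimal up to a constant, even with exact accuracies and alternation of all orders.

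Second, we give an algorithm, V-DAUB, that matches the lower bound once accuracies have logarithmically many correct bits. It replaces one large training run by many small ones, which pays off when training cost is superlinear.

Third, for curves with alternation of all orders, cost $n^p$, and fixed $\Delta\le1/16$, we determine the worst-case regret under Gaussian noise of variance $1/n$. The gain over training every learner in full is then only of order $\log^{p-1}N$.

Earlier lower bounds for this kind of selection splice two curves that share a long prefix. This is the method of [1, Theorem 5]. It is also the method of the lower bounds for improving bandits by Blum and Ravichandran [2] and Blum et al. [3]. The latter strengthens concavity through a power-law envelope and studies approximation ratios at unit cost per pull. Splicing cannot give our bound, because any fixed pair of our most regular curves that differ by $\Delta$ at $N$ can be told apart by one small run. We instead hide the difference in a random curve.

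Among algorithms, geometric schedules go back to Provost, Jensen, and Oates [4]. Mohr and van Rijn [5] also discard learners using concavity. Swersky, Snoek, and Adams [6] model training curves with a Gaussian process built from decaying exponentials. Our hard distribution is similar in spirit, but its samples must obey all the sign constraints.

The closest mathematical work concerns extrapolation without training costs. Brown and Grabovsky [7] determine the stability of extrapolating a completely monotone function from an interval. Square-root thresholds occur in approximate inclusion–exclusion [8], and logarithmic gains under sampling noise occur in predicting unseen species [9]. Our use of Blaschke products comes from Müntz theory, where the sum of the exponents is the governing quantity in Newman's inequality [10]. Our upper bound uses a discrete form of Williamson's representation [11] and the Newman–Rivlin approximation of monomials [12, 13].

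## 2 Data Allocation with Higher-Order Diminishing Returns

We use the idealized setting of [1]. There are $M\ge2$ learners and $N\ge2$ examples, and $[N]=\{1,\dots,N\}$. Learner $i$ has an unknown expected accuracy function $f_i:\mathbb N\to[0,1]$ and a known cost function $c_i:[N]\to\mathbb R^+$. The cost per example, $\gamma_i(n)=c_i(n)/n$, is non-decreasing. For real $x>0$, we set $\gamma_i(x)=\gamma_i(\min\{\lceil x\rceil,N\})$.

An *allocation* $(i,n)$ with $n\in[N]$ costs $c_i(n)$ and returns a *report* within $2^{-\beta}$ of $f_i(n)$. The errors are otherwise arbitrary. Here $\beta\in\{1,2,\dots,\infty\}$, and $\beta=\infty$ is the exact access enjoyed by DAUB\*. We write $\mathit{cost}(S_i)$ for the total cost of the allocations to learner $i$.

**Definition 1** ([1]). Let $\Delta\in(0,1]$ and $f^*=\max_i f_i(N)$. Learner $j$ is *suboptimal* if $f_j(N)\le f^*-\Delta$, and *near-optimal* otherwise. The *regret* is the sum of $\mathit{cost}(S_j)$ over suboptimal $j$.

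Let $\partial f(n)=f(n+1)-f(n)$. Let $n_j^\Delta$ be the least $n\in[N]$ with $\partial f_j(n)\le\Delta/N$, or $N$ if there is none. This is the parameter of [1], written with forward differences. Theorem 2 of [1] bounds the cost of DAUB\* on a suboptimal learner by $\frac r{r-1}c_j(rn_j^\Delta)$, where $r>1$ is its geometric ratio.

**Definition 2.** For $k\in\{2,3,\dots,\infty\}$, a function $f$ has *order $k$* if $(-1)^{j-1}\partial^jf\ge0$ for all integers $1\le j\le k$. An instance has order $k$ if all its accuracy functions do.

Order 2 is the well-behaved condition of [1]. Order $\infty$ includes $1-\alpha n^{-\nu}$ and $1-\alpha e^{-\nu n}$ for $\alpha\in[0,1]$ and $\nu>0$, as well as their mixtures.

Our bounds use the following quantities, for $m\in[N]$:
$$L(m)=\ln\frac{e^2N}{\Delta m},\qquad D(m)=mL(m),\qquad B(m)=\min\{k,\beta,\sqrt{D(m)}\},\qquad H(m)=\frac{D(m)}{B(m)}.$$
Note that $L(m)\ge2$. For a constant $a>0$, define
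$$R_j(m;a)=a\,\min\big\{\,m\,\gamma_j(am),\ \ D(m)\,\gamma_j(aH(m))\,\big\}.$$
The first term is the cost of one run of size about $m$. The second is the cost of $B(m)$ runs of size about $H(m)$.

**Remark 1.** We depart from [1] in two ways. The sizes given to a learner need not increase, and our algorithm uses this freedom. We also omit training accuracy, which is a vacuous upper bound for learners that fit their training data perfectly. Our lower bound still holds if sizes must increase and every training accuracy is reported as 1.

## 3 The V-DAUB Algorithm

V-DAUB keeps the optimistic selection rule of DAUB, but its training sizes are *virtual*. To estimate $f_j(v)$, it either trains on $v$ examples or uses the smaller runs of Proposition 1 below, whichever costs less. In both cases the estimate $\hat f_j(v)$ has error at most
$$\delta_v=\max\{e^{-2L(v)},\,2^{-\beta}\}.$$

> **Algorithm 1: V-DAUB.** *Input:* $N,\Delta,k,\beta$, and the cost functions.
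>
> 1. For each $i$, compute $\hat f_i(1)$ and set $v_i\leftarrow1$, $u_i\leftarrow\infty$.
> 2. Choose $j$ maximizing $u_j$. If $v_j=N$, train $j$ on all $N$ examples and return it.
> 3. Set $v\leftarrow\min\{2v_j,N\}$ and $v_j\leftarrow v$. Compute $\hat f_j(v)$.
> 4. If $v=N$, set $u_j\leftarrow\hat f_j(N)+\delta_N$. Otherwise set
> $$u_j\leftarrow\hat f_j(v)+(N-v)\,\frac{\hat f_j(v)-\hat f_j(v/2)}{v/2}+\frac{4N}v\,\delta_v .$$
> 5. Go to step 2.

Reaching size $N$ does not by itself end the search. The learner must still have the highest bound afterwards.

### 3.1 Theoretical Analysis of V-DAUB

The proofs are in the Appendix.

#### 3.1.1 Obtaining Accuracies from Smaller Runs

**Proposition 1.** *There is an absolute constant $C_2$ with the following property. For each $v\in[N]$ there is a list of at most $B(v)$ sizes, each between $v/B(v)^2$ and $\min\{v,C_2H(v)\}$, whose reports determine $f(v)$ to within $\delta_v$ for every accuracy function $f$ of order $k$.*

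The sizes form an arithmetic progression. Each of the three terms in $B(v)$ limits its length. Using $B$ points requires about $B$ sign conditions and amplifies errors by $2^{O(B)}$. The spacing, which is about $D/B^2$, must also be at least one.

#### 3.1.2 Bounding the Misallocated Cost

**Theorem 1 (Upper Bound).** *There is an absolute constant $C$ such that the following hold on every instance of order $k$, provided $\beta\ge3L(N)$.*

1. *V-DAUB returns a near-optimal learner $i$, trained on all examples, with $\mathit{cost}(S_i)\le4c_i(N)$.*
2. *If $j$ is suboptimal, $n_j^\Delta\le m\le N$, and $\beta\ge3L(m)$, then $\mathit{cost}(S_j)\le R_j(m;C)$.*

The algorithm does not need to know $m$.

#### 3.1.3 A Matching Lower Bound

Our main result is that no algorithm improves on this guarantee, apart from the constant.

**Theorem 2 (Lower Bound).** *There is an absolute constant $a>0$ with the following property. Fix $\Delta\le1/16$, any $k,\beta$ and cost functions, and any $m_2,\dots,m_M\in[N]$. Suppose a randomized algorithm returns a near-optimal learner with probability at least $2/3$, for every instance of order $k$ and all reports accurate to $2^{-\beta}$. Then there are such an instance and reports in which every learner $j\ge2$ is suboptimal, $n_j^\Delta\le m_j$, and*
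$$\mathbb E[\text{regret}]\ \ge\ \frac14\sum_{j=2}^MR_j(m_j;a).$$

The hard curve is a power series with Gaussian coefficients that has nearly stopped rising by size $m$. It may or may not contain an additional slow component, which contributes about $3\Delta$ at size $N$. For every cheap set of allocations, we construct a small change in the Gaussian coefficients that imitates the slow component exactly on that set. The change depends on the set, but its norm is bounded uniformly. This uniform bound is enough to handle adaptivity and randomization.

## 4 Comparison with DAUB\*

In this section $\Delta\le1/16$, and bounds are per suboptimal learner unless they contain $M$.

**Data.** Taking $c_j(n)=n$ makes regret equal to misallocated data, and then $R_j(m;a)=am$. For every $k$, the $O(n_j^\Delta)$ guarantee of DAUB\* is therefore optimal in the worst case. Taking $m=N$ shows that the sub-linear regret of [1], which concerns fixed curves as $N$ grows, cannot hold uniformly over curves, even those of order $\infty$.

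**Computation.** For $c_j(n)=n^p$ with fixed $p\ge1$ and $\beta\ge3L(m)$, Theorems 1 and 2 give the optimal worst-case regret over curves with $n^\Delta\le m$:
$$\Theta\Big(\min\Big\{m^p,\ \frac{D(m)^p}{B(m)^{p-1}}\Big\}\Big).$$
Table 1 lists some cases. As a further example, the curve $1-1/n$ has $n^\Delta=\Theta(\sqrt N)$ for fixed $\Delta$. With cubic cost, the bound for DAUB\* is $O(N^{3/2})$, whereas V-DAUB with $k=\beta=\infty$ pays $O(N\log^2N)$.

| Order | Reports | Optimal worst-case regret |
|---|---|---|
| $2$ | exact | $\Theta(N^p)$ |
| $k\le\sqrt N$ | exact | $\Theta(N^p/k^{p-1})$ |
| $\infty$ | $\beta$ bits, $3L(N)\le\beta\le\sqrt N$ | $\Theta(N^p/\beta^{p-1})$ |
| $\infty$ | exact | $\Theta(N^{(p+1)/2})$ |

*Table 1: Regret for cost $n^p$, fixed $\Delta$, and $m=N$. Every entry is $\Theta(N)$ when $p=1$.*

**Noise.** Random errors can be reduced by repeating runs, but this does not recover the polynomial gain.

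**Theorem 3 (Noisy Reports).** *Fix $p\ge1$ and $\Delta\le1/16$. Let $2\le M\le N$, let all costs be $n^p$, and let all curves have order $\infty$. Suppose that a report at size $n$ is the true accuracy plus independent Gaussian noise of mean zero and variance $1/n$. Among algorithms that succeed with probability at least $2/3$, the optimal worst-case expected regret is $\Theta(MN^p/\log^{p-1}N)$ as $N\to\infty$.*

## 5 Conclusion

Higher-order diminishing returns allow a training run to be split into smaller runs. In the worst case they do not allow the total data to shrink by more than a constant factor. The useful number of pieces is limited by the order of the curve, the precision of its values, and the square root of the total data.

These are worst-case results in a black-box model, and individual curves can be much easier. The constants in V-DAUB are large, and we have not tested it experimentally. Real learning curves also sometimes violate even order 2 [14]. That limits the algorithm, while the lower bound persists for any larger class of curves. We leave open whether one schedule can be nearly optimal on each curve separately.

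## A Appendix: Proof Details

Implied constants are absolute, except in the proof of Theorem 3.

### A.1 The Upper Bound

We use two standard facts.

- **(F1)** For positive integers $s,d$, some polynomial of degree at most $d$ approximates $x^s$ on $[-1,1]$ to within $2e^{-d^2/(2s)}$ [13, Theorem 3.2].
- **(F2)** A polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ has modulus at most $(2|x|+1)^d$ at every complex $x$. This follows from Bernstein's growth lemma.

Write $(x)_j=x(x-1)\cdots(x-j+1)$. For integers $K\ge1$ and $t\ge0$, and for $\lambda\in[0,1]$, define
$$E_t(\lambda)=\prod_{i=0}^{K-1}\Big(1-\frac{t\lambda}{K-i\lambda}\Big)_+ .$$
For an integer $q\ge K$ we have $E_t(K/q)=\binom{q-t}K/\binom qK$. Here a binomial coefficient is zero whenever its top entry is less than its bottom entry.

**Lemma 1.** *If $F:\{0,1,\dots\}\to[0,1]$ has order $K+1$, there are weights $w_q\ge0$ for $q\ge K$, with sum at most 1, such that*
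$$F(t)=F(0)+\sum_qw_q\big(1-E_t(K/q)\big),\qquad(-1)^{j-1}\partial^jF(0)=\sum_qw_q\frac{(K)_j}{(q)_j}\quad(1\le j\le K).$$

*Proof.* Let $G=F(\infty)-F$. For $0\le j\le K+1$, the sequence $(-\partial)^jG$ is non-negative and tends to zero. Each of these sequences before the last is thus the tail sum of the next. Summing $K+1$ times gives
$$G(t)=\sum_{q\ge K}\binom{q-t}K(-\partial)^{K+1}G(q-K).$$
Set $w_q=\binom qK(-\partial)^{K+1}G(q-K)$. The weights sum to $G(0)\le1$, and the first identity follows. By Pascal's rule, applying $(-\partial)^j$ to $\binom{q-t}K$ at $t=0$ gives $\binom{q-j}{K-j}$. This yields the second identity. ∎

**Lemma 2.** *There is an absolute constant $C_1\ge96$ with the following property. For integers $\Lambda\ge1$ and $t,K\ge C_1\Lambda$, some polynomial $U$ of degree at most $C_1\sqrt{t\Lambda}$ satisfies $|U-E_t|\le e^{-\Lambda}$ on $[0,1]$.*

*Proof.* Put $W=8(\Lambda+2)$, $\delta=e^{-W/8}$, and $r=\lfloor t/W\rfloor$. Then $r\ge2$, $W\le t/r\le2W$, and $K\ge4W$. Use the variable $y=1-(1-\lambda)^r\in[0,1]$. Since $y\le r\lambda$, we have $E_t(\lambda)\le e^{-t\lambda}\le e^{-Wy}$. In particular, $E_t\le\delta$ when $y\ge1/8$.

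For complex $|y|\le1/2$, the inverse $\lambda=1-(1-y)^{1/r}$ satisfies $|\lambda|\le2^{1/r}-1\le1/r$. Hence
$$\Big|\frac{t\lambda}{K-i\lambda}\Big|\le\frac{4W}K\le1\qquad(0\le i<K).$$
So $E_t$, as a function of $y\in[0,1/2]$, extends analytically to $|y|\le1/2$ with modulus at most $e^{4W}$. By Cauchy's estimates, a Taylor polynomial $T(y)$ of degree $O(\Lambda)$ is within $\delta$ of it on $[0,1/4]$. The absolute values of the coefficients of $T$ sum to some $\Sigma$ with $1\le\Sigma\le e^{O(\Lambda)}$.

Let $\chi(y)=\Pr[\mathrm{Bin}(I,y)\le3I/16]$. By Hoeffding's inequality, some $I=O(\Lambda)$ gives $\chi\ge1-\delta$ on $[0,1/8]$ and $\chi\le\delta/\Sigma$ on $[1/4,1]$. Also $0\le\chi\le1$ on $[0,1]$, and the absolute coefficients of $\chi$ sum to at most $3^I$. Considering $[0,1/8]$, $[1/8,1/4]$, and $[1/4,1]$ separately gives $|T\chi-E_t|\le2\delta$.

Expand $T\chi$ in powers of $1-y=(1-\lambda)^r$. The exponents of $1-\lambda$ are $O(r\Lambda)=O(t)$, and the absolute coefficients sum to $e^{O(\Lambda)}$. Replace each non-constant power using (F1) with degree $O(\sqrt{t\Lambda})$, so that the total added error is at most $\delta$. Finally, $3\delta<e^{-\Lambda}$. ∎

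**Lemma 3.** *Let $\Lambda\ge1$ and $t\ge C_1\Lambda$ be integers, and let $d=\lceil C_1\sqrt{t\Lambda}\rceil$. If $F:\{0,1,\dots\}\to[0,1]$ has order $32d+1$, then values of $F(0),\dots,F(4d)$ accurate to $2^{-32d}$ determine $F(t)$ to within $4e^{-\Lambda}$.*

*Proof.* Set $b=4d$ and $K=8b$, noting that $d\ge C_1\Lambda$. Take $U$ from Lemma 2 and let $\psi(x)=U(0)-U(K/x)$. Since $E_t(0)=1$, Lemma 1 gives
$$\Big|F(t)-F(0)-\sum_qw_q\psi(q)\Big|\le2e^{-\Lambda}.$$
We have $|U|\le2$ on $[0,1]$. Applying (F2) in the variable $2\lambda-1$ gives $|\psi(x)|\le4\cdot35^d$ on the circle $|x|=b$.

The function $\psi$ is a polynomial in $1/x$ with no constant term. Hence for $q\ge K$,
$$\psi(q)=\frac1{2\pi\mathrm i}\oint_{|x|=b}\frac{\psi(x)}{q-x}\,dx.$$
Insert the identity
$$\frac1{q-x}=\sum_{j=1}^b\frac{(x)_{j-1}}{(q)_j}+\frac{(x)_b}{(q)_b\,(q-x)},$$
which follows by induction on $b$. On the circle, for $j\le b$, we have $|(x)_j|\le(2b)^j$, $(q)_j\ge(K)_j\ge(7b)^j$, and $|q-x|\ge7b$. We obtain real numbers $\alpha_j$, independent of $q$, with
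$$|\alpha_j|\le2\cdot35^d(2/7)^j,\qquad\Big|\psi(q)-\sum_{j=1}^b\alpha_j\frac{(K)_j}{(q)_j}\Big|\le35^d(2/7)^{4d}\le e^{-d}.$$
By Lemma 1, the expression $F(0)+\sum_j\alpha_j(-1)^{j-1}\partial^jF(0)$ is within $2e^{-\Lambda}+e^{-d}$ of $F(t)$. Evaluating it on the approximate values adds an error of at most
$$2^{-32d}\Big(1+\sum_j2^j|\alpha_j|\Big)\le2^{-32d}\cdot4\cdot35^d\le e^{-d}.$$
Since $d\ge\Lambda$, the claim follows. ∎

**Proof of Proposition 1.** Evaluate $L,D,B,H$ at $v$. Let $C_3=(200C_1)^2$ and $C_2=2C_3$. If $B\le C_3L$, use the single size $v$, which satisfies $v=BH/L\le C_3H$.

Otherwise let
$$\Lambda=\lceil2L\rceil+2\le4L,\qquad h=\lceil C_3D/B^2\rceil\le2C_3D/B^2,\qquad t=\lfloor v/h\rfloor-1.$$
Then $n_0=v-th$ lies in $[h,2h)$, and
$$\frac{B^2}{C_3L}\ \ge\ t\ \ge\ \frac{B^2}{2C_3L}-2\ \ge\ \frac{C_3L}4\ \ge\ 2500\,C_1^2\Lambda.$$
The number $d\le2C_1\sqrt{t\Lambda}$ of Lemma 3 therefore satisfies $d\le B/50$ and $d\le t/25$. In particular, $32d+1\le\min\{k,\beta\}$.

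The sequence $F(i)=f(n_0+ih)$ has order $k$, because a difference with step $h$ is a sum of shifted unit differences. Lemma 3 estimates $F(t)=f(v)$ to within $4e^{-\Lambda}\le e^{-2L}$. It uses $4d+1\le B$ sizes. Each is at least $h\ge v/B^2$, at most $v$, and at most $(4d+2)h\le Bh\le C_2H$. ∎

**Proof of Theorem 1.** The tolerance $\delta_v$ is non-decreasing in $v$. For $v<N$, the first two terms of $u_j$ therefore differ from their error-free value by at most $4N\delta_v/v$. By concavity, that value is at least $f_j(N)$. Thus $u_j\ge f_j(N)$ at all times, and the learner chosen in step 2 always has $u_j\ge f^*$.

If $v\ge m$ and $\beta\ge3L(m)$, then $\delta_v=e^{-4}(\Delta v/N)^2$. The returned learner $i$ therefore satisfies $f_i(N)\ge f^*-2\delta_N>f^*-\Delta$. Its virtual sizes sum to at most $3N$, and each estimate costs no more than a direct run. With the final run, its cost is at most $4c_i(N)$. This proves part 1.

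For part 2, suppose $2m\le v_j=v<N$. The slope of $f_j$ between $v/2$ and $v$ is at most $\Delta/N$, so
$$u_j\le f_j(N)+(N-v)\frac\Delta N+\frac{8N}v\delta_v<f_j(N)+\Delta\le f^*.$$
Learner $j$ is then never chosen again. Hence all its virtual sizes are below $4m$, and they sum to at most $12m$.

The function $D$ is increasing on $[1,N]$, and $L$ is decreasing. So each of these sizes has $D(v)\le4D(m)$ and $H(v)\le4H(m)$. Also $D(v/2)\le0.7D(v)$, so the values $D(v)$ sum to at most $18D(m)$. The list for $v$ in Proposition 1 has total size at most $C_2D(v)$. Since V-DAUB always takes the cheaper option,
$$\mathit{cost}(S_j)\le\min\big\{12m\,\gamma_j(4m),\ 18C_2D(m)\,\gamma_j(4C_2H(m))\big\}\le R_j(m;18C_2).\qquad∎$$

### A.2 The Lower Bound

**Lemma 4.** *There is an absolute constant $A\ge e$ with the following property. Let $J\ge1$ be an integer, and let $s_1,\dots,s_q\in(0,1/2]$, with repetitions allowed, have sum at most $J$. Then there is a real power series*
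$$P(z)=1+\sum_{l>J}P_lz^l,\qquad\sum_{l>J}l^6P_l^2\le A^{2J},$$
*that vanishes at the points $1/(1+s_i)$, counted with multiplicity.*

*Proof.* Let $Q(w)=\prod_i\frac{1-s_iw}{1+s_iw}$. For $\operatorname{Re}w\ge-1$ and $0<s\le1/2$, comparing real and imaginary parts gives
$$\Big|\frac{1-sw}{1+sw}\Big|\le\frac{1+s}{1-s}\le9^s.$$
Thus $|Q|\le9^J$ on this half-plane. By Cauchy's estimates, the first three derivatives of $Q$ are $O(9^J)$ on $\operatorname{Re}w>-1/2$.

The map $w=z/(1-z)$ sends the unit disc to $\operatorname{Re}w>-1/2$ and has derivative $(1-z)^{-2}$. Put
$$\Phi(z)=(1-z)^6\,Q\big(z/(1-z)\big).$$
This function has the required zeros. Each differentiation lowers the power of $1-z$ by at most two, so $\Phi$ and its first three derivatives are $O(9^J)$ on the disc.

If $|z|\le1/2$, then $|w|\le1$. Since $1/Q(w)=Q(-w)$, we get $|1/\Phi(z)|\le64\cdot9^J$ there. Let $T$ be the Taylor polynomial of $1/\Phi$ of degree $J$ at zero. Its coefficients are at most $64\cdot18^J$ in modulus.

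Take $P=\Phi T$. Then $P=1+O(z^{J+1})$ near zero, and the first three derivatives of $P$ are $e^{O(J)}$ on the disc. So $(z\,\frac{d}{dz})^3P=\sum_ll^3P_lz^l$ is bounded there by $A^J$ for an absolute $A\ge e$. Parseval's identity completes the proof. ∎

**The hard curves.** Fix one learner and its value of $m$, and evaluate $L,D,H$ at $m$. Let $\kappa=\min\{k,\beta\}$, so that $H=\max\{D/\kappa,\sqrt D\}$. Set
$$C_0=4000A,\qquad a=\frac1{8C_0\ln A},\qquad J=\Big\lceil\frac L{\ln A}\Big\rceil,\qquad h=a\min\Big\{m,\frac D\kappa\Big\},$$
$$\ell=\frac m{C_0},\qquad\eta=\frac{6\Delta\ell}N,\qquad\rho=10A^J.$$
Here $h=0$ if $\kappa=\infty$. For $x\ge0$, let
$$s(x)=\frac{Nx}{\ell(N+x)},\qquad z(x)=\frac1{1+s(x)}.$$
For $\theta\in\{0,1\}$ and independent standard Gaussians $\xi=(\xi_l)_{l>J}$, define
$$\varphi_{\theta,\xi}(x)=\frac12+\frac{\theta\eta}{z(x)}-\eta\rho\sum_{l>J}\frac{3l+\xi_l}{l^3}\,z(x)^{l-1}.\tag{1}$$
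Call $\xi$ *good* if $|\xi_l|\le3l$ for all $l$. This fails with probability at most $\sum_{l\ge2}2e^{-9l^2/2}<10^{-6}$.

The reports are given by a function $g=g_{\theta,\xi}$. For $x\ge h$, let $g(x)=\varphi_{\theta,\xi}(x+h)$. For $0\le x<h$, let $g(x)$ be the degree-$\kappa$ Taylor polynomial of $\varphi_{\theta,\xi}(x+h)$ about $x=h$. The true accuracy function is
$$f(n)=g(n)\ \text{ if }k\le\beta,\qquad f(n)=\varphi_{\theta,\xi}(n+h)\ \text{ if }k>\beta.$$

**Lemma 5.** *For good $\xi$, the function $f$ takes values in $[0,1]$, has order $k$, and satisfies $|f-g|\le2^{-\beta}$. If $\theta=0$, then $f(N)\le1/2$ and $n^\Delta\le m$. If $\theta=1$, then $f(N)\ge1/2+2\Delta$.*

*Proof.* We can write
$$z(x)=\frac\ell{\ell+N}+\frac{\ell N^2/(\ell+N)}{\ell N+(\ell+N)x}.$$
So $z$ is completely monotone, meaning that $(-1)^iz^{(i)}\ge0$ for all $i\ge0$. The same holds for its powers and for $(1/z)'=s'$. Also $|z(x)|<1$ when $\operatorname{Re}x>0$. The coefficients $(3l+\xi_l)/l^3$ lie in $[0,6/l^2]$ and sum to less than 4. Hence $\varphi=\varphi_{\theta,\xi}$ is analytic in the right half-plane, and $(-1)^{i-1}\varphi^{(i)}\ge0$ on $(0,\infty)$ for all $i\ge1$.

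The subtracted term in (1) lies in $[0,4\eta\rho z^J]$. Since $A^J\le Ae^L$, we have $4\eta\rho\le240Ae^2/C_0<1/2$. Since $s<N/\ell$, we have $\eta/z\le7\Delta<1/2$. So $0\le\varphi\le1$ on $[0,\infty)$.

Suppose $h>0$. For $|x-h|<2h$ we have
$$\varphi(x+h)=\varphi(2h)-\sum_{i\ge1}b_i(h-x)^i,\qquad b_i\ge0.$$
Letting $x$ decrease to $-h$ shows that $\sum_ib_i(2h)^i\le1$. So for $0\le x\le h$, the truncation $g(x)$ lies between $\varphi(x+h)$ and $\varphi(2h)$, and it is within $2^{-\kappa}$ of the former. Moreover, $g$ has $\kappa$ continuous derivatives, and their signs alternate on both sides of $h$. Finite differences inherit these signs. This proves the first sentence of the lemma for both definitions of $f$. If $h=0$, then $f=g=\varphi$ and that sentence is immediate.

For $x\ge m/2$ we have $s(x)\ge C_0/3$, so $z(x)\le1/A$. The subtracted term in (1) is then at most $40\eta\le\Delta m/(2N)$. When $\theta=0$, we have $\varphi\le1/2$, and concavity gives
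$$\varphi'(m)\le\frac{\varphi(m)-\varphi(m/2)}{m/2}\le\frac\Delta N.$$
When $\theta=1$, we have $\varphi(N)\ge1/2-\Delta/2+\eta s(N)=1/2+5\Delta/2$. Since $h<m$, we have $f(n)=\varphi(n+h)$ for $n\ge m$, and the remaining claims follow. ∎

Each report is affine in $(\theta,\xi)$:
$$g_{\theta,\xi}(n)=g_{0,0}(n)+\theta\sigma_n+\langle\omega_n,\xi\rangle.\tag{2}$$
The entries of $\omega_n$ decay geometrically, so (2) is defined almost surely whether or not $\xi$ is good.

**Lemma 6.** *If a collection of allocations to this learner costs less than $R(m;a)$, there is a vector $\zeta$ with $\|\zeta\|_2\le1/10$ such that $\sigma_n=\langle\omega_n,\zeta\rangle$ for every size $n$ in the collection.*

*Proof.* The cost per example is non-decreasing. So every size is below $am$, and the sizes that are at least $aH$ sum to less than $aD$.

We claim that the distinct sizes above $h$ sum to at most $2aD$. If $h=am$, there are none. Otherwise $h=aD/\kappa$, so any size strictly between $h$ and $aH$ is below $a\sqrt D$. Distinct positive integers below $a\sqrt D$ sum to at most $a^2D$, which proves the claim.

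List the points $n+h$ for the distinct sizes $n>h$. If $h>0$, add $\kappa+1$ copies of $2h$. Each listed point is at most $2am$, and their sum is at most $4aD+2h(\kappa+1)\le8aD$. Since $s(x)\le x/\ell$, their images under $s$ are each at most $2aC_0\le1/2$ and sum to at most $8aC_0L\le J$.

Apply Lemma 4 to these images and set $\zeta_l=l^3P_l/\rho$. Then $\|\zeta\|_2\le1/10$, and (1) gives
$$\varphi_{1,\xi}(x)-\varphi_{0,\xi+\zeta}(x)=\eta\,\frac{P(z(x))}{z(x)}.$$
This vanishes at each listed point $n+h$. If $h>0$, its degree-$\kappa$ Taylor polynomial at $2h$ also vanishes. So $g_{1,\xi}(n)=g_{0,\xi+\zeta}(n)$ at every allocated size, and (2) gives the result. ∎

**Proof of Theorem 2.** Let learner 1 have constant accuracy $1/2+\Delta$, reported exactly. Give each learner $j\ge2$ an independent hard curve with parameter $m_j$, with its Gaussian vector conditioned to be good. Under $\mathbb P_0$, all these learners have $\theta=0$. Under $\mathbb P_j$, learner $j$ alone has $\theta=1$. By Lemma 5, learner 1 is the only near-optimal learner under $\mathbb P_0$, and it is suboptimal under $\mathbb P_j$.

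Fix $j$ and put $\tau_j=R_j(m_j;a)$. Let $\mathcal E$ be the event that the algorithm returns learner 1 with $\mathit{cost}(S_j)<\tau_j$. Then $\mathbb P_j(\mathcal E)\le1/3$.

To compare this with $\mathbb P_0(\mathcal E)$, stop the algorithm just before its cost on $j$ would reach $\tau_j$. Fix its random coins and the other learners. Remove the conditioning on learner $j$'s vector $\xi$, letting the algorithm act arbitrarily on invalid reports. This changes each probability by less than $10^{-6}$.

Apply Gram–Schmidt to the vectors $\omega_n$ in the order in which the algorithm requests them. If $\omega_n$ is a linear combination of earlier vectors, Lemma 6 shows that $\sigma_n$ obeys the same relation. The report is then the same function of earlier reports under both values of $\theta$.

Otherwise we obtain a new unit vector $\mathbf e_t$, which happens at most $N$ times. Given the earlier reports, the new report is equivalent to
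$$\theta\mu_t+\langle\mathbf e_t,\xi\rangle,$$
where $\mu_t$ is formed from the $\sigma_n$ by the same linear combination that forms $\mathbf e_t$ from the $\omega_n$. Both $\mu_t$ and $\mathbf e_t$ are determined by the earlier reports. Since $\mathbf e_t$ is orthogonal to all earlier directions, $\langle\mathbf e_t,\xi\rangle$ is conditionally standard Gaussian under either value of $\theta$.

On each stopped run, apply Lemma 6 to all the sizes requested for $j$. It gives one vector $\zeta$ with $\mu_t=\langle\mathbf e_t,\zeta\rangle$ for every $t$. By Bessel's inequality, $\sum_t\mu_t^2\le1/100$ on every run. By the chain rule, the Kullback–Leibler divergence between the two distributions of stopped runs is at most $\frac12\mathbb E\sum_t\mu_t^2\le1/200$. Pinsker's inequality bounds their total variation distance by $1/20$. Hence
$$\mathbb P_0(\mathcal E)\le\frac13+\frac1{20}+2\cdot10^{-6}<\frac5{12}.\tag{3}$$

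Under $\mathbb P_0$, the algorithm returns learner 1 with probability at least $2/3$. Therefore $\mathbb P_0[\mathit{cost}(S_j)\ge\tau_j]\ge1/4$. Summing over $j$, the expected regret under $\mathbb P_0$ is at least $\frac14\sum_j\tau_j$. Some fixed choice of good vectors attains at least this average, and Lemma 5 gives that instance the stated properties. ∎

**Proof of Theorem 3.** For the upper bound, apply Proposition 1 to each learner with $v=N$, $k=\infty$, and $\beta=\lfloor\frac14\log_2N\rfloor$. Return the learner with the highest estimate. There are at most $M\beta$ reports, all at sizes at least $N/\beta^2$. Each has error above $2^{-\beta}$ with probability at most $2\exp(-\sqrt N/(2\beta^2))$. So with probability $1-o(1)$, all estimates are within $\delta_N<\Delta/2$, and the output is near-optimal. The cost of these reports is $O(D(N)H(N)^{p-1})=O(N^p/\log^{p-1}N)$ per learner.

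For the lower bound, use the hard curves with $k=\infty$, all $m_j=N$, and $\beta=\lceil\log_2(100N^{p+1/2})\rceil$. The stopped algorithm makes fewer than $\tau_j\le N^p$ allocations to learner $j$. Changing the mean of one such report from $f(n)$ to $g(n)$ changes its distribution by at most $2^{-\beta}\sqrt N$ in total variation. The total change is at most $1/100$ under each of $\mathbb P_0$ and $\mathbb P_j$.

After this change, the noise can be counted among the algorithm's coins, and the comparison in the proof of Theorem 2 applies. The bound in (3) grows by $2/100$ and remains below $5/12$. The expected regret on some instance is therefore at least $\frac14\sum_{j\ge2}R_j(N;a)=\Omega(MN^p/\log^{p-1}N)$. ∎
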